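\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ru}{\mathcal{R}_n^{\mathrm{unc}}}
\newcommand{\Rs}{\mathcal{R}_n^{\mathrm{seq}}}
\newcommand{\Ro}{\mathcal{R}_n^{\mathrm{one}}}

\begin{document}
\begin{frontmatter}
\title{Choosing the inspection times: an oracle inequality for the conditional distribution function from current status data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A lifetime $Y$ with covariate $X$ is observed only through its status $\1_{\{Y\le T\}}$ at a single inspection time $T$. We study the estimation of the conditional distribution function of $Y$ when $T$ may be chosen in the light of the statuses already collected.

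Starting from an arbitrary collection of regression models in the covariate, linear or not, we construct a four-stage design and an estimator which satisfy an oracle inequality. A model of dimension $D$ contributes its squared bias and the term $(D/n)^{2/3}$. The model may change with time, nothing is assumed on the law of $(X,Y)$, and there is no logarithmic factor. No sequential design improves the exponent $2/3$, for any linear model containing the constants, and we deduce the minimax rates of convex classes. For designs fixed in advance, which include the usual i.i.d.\ sampling, the best general exponent is $1/2$. Finally, when the lifetime is stochastically monotone in $k\ge3$ covariates, fixed designs have minimax rate $n^{-1/(k+1)}$, while sequential inspection attains the rate $n^{-1/k}$ of uncensored data up to logarithms.
\end{abstract}
\end{frontmatter}

\section{Introduction}

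In a current status study, each subject is examined once. Subject $i$ has a covariate $X_i$ and a lifetime $Y_i\ge 0$, and the record consists of $X_i$, the inspection time $T_i$ and the status $\delta_i=\1_{\{Y_i\le T_i\}}$. The target is the conditional cumulative distribution function (c.d.f.)
$$F(x,t)=\Pb[Y\le t\mid X=x].$$
In destructive life testing, sacrifice experiments, quantal bioassays or willingness-to-pay surveys, $T_i$ is set by the experimenter. One then has to decide when to inspect as well as how to estimate.

Nonparametric theory has mostly treated the law of $T$ as given. Without covariates, the squared risk has order $n^{-2/3}$ \citep{GW92,Birge99}, and adaptive estimators of a smooth c.d.f.\ are due to \citet{BC09} and \citet{Efro21}. \citet{Plancade} included a covariate and proved an oracle inequality over tensor products of linear spaces, with minimax adaptation on anisotropic Besov balls. Her $L^2$ result needs a design density bounded above and below and models of dimension at most $\sqrt n/\log n$. With $k$ covariates, she obtains adaptation when the regularity exceeds $(k+1)/2$ in every direction, time included. \citet{WZ26} give rates for neural networks under joint H\"older smoothness in $(x,t)$.

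From her simulations, \citet{Plancade} also suggested that estimation improves when the distribution of $T$ is brought close to that of $Y$. This raises two questions. What accuracy can be reached when the inspection times are chosen as well as possible? Can it be reached without knowing $F$ or its regularity?

Earlier answers concern more restricted targets. \citet{JLS06} optimize the monitoring distribution for smooth functionals, and \citet{TBM11} estimate one point of the inverse of a monotone function in two stages. Without covariates, noisy binary search \citep{KK07} leads to estimators of the whole c.d.f.\ \citep{MN21,OGKG23}. With covariates, \citet{CLW21} consider a linear location model.

We answer both questions for general models. Write $F_t=F(\cdot,t)$. For each $t$, $F_t$ is the regression function of $\1_{\{Y\le t\}}$ on $X$. With uncensored data, model selection over a collection $(S_m)$ of dimensions $(D_m)$ therefore gives a risk bounded by a multiple of
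\begin{equation}\label{eq-intro}
\inf_{D\ge1}\left\{\int_0^1\min_{m:\,D_m\le D}\mathrm{dist}^2(F_t,S_m)\,dt+\Big(\frac Dn\Big)^{\alpha}\right\}
\end{equation}
with $\alpha=1$. Our main result is that current status data collected in four stages give the bound (\ref{eq-intro}) with $\alpha=2/3$, whatever the collection. Thus the exponent of the problem without covariates is also what censoring costs in any regression model, provided that the inspections are well timed. We then show that no sequential design achieves $\alpha>2/3$, and that no design fixed in advance achieves $\alpha>1/2$. So placing the inspections where the lifetimes fall changes the rate of convergence itself.

Section \ref{sec-not} fixes the notations and Section \ref{sec-proc} describes the procedure. The oracle inequalities are stated in Section \ref{sec-up} and the minimax results in Section \ref{sec-mini}. Section \ref{sec-disc} is a discussion, and Section \ref{sec-proofs} contains the proofs.

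\section{Notations}\label{sec-not}

The pairs $(X_i,Y_i)_{i\le n}$ are i.i.d., and $X_i$ has law $\mu$ on a measurable space $\cX$ whose points are measurable. A \emph{sequential design} defines each $T_i$ as a function of the covariates, of $\delta_1,\dots,\delta_{i-1}$ and of an auxiliary random variable independent of the sample. It has \emph{$r$ stages} if the sample is cut into $r$ consecutive batches and $T_i$ uses only statuses from earlier batches. One-stage designs use no status at all. They include every i.i.d.\ scheme in which $T$ and $Y$ are independent given $X$.

We write $\|\cdot\|_Q$ for the norm of $L^2(Q)$, and measure the error by
$$\|\widehat F-F\|^2=\int_0^1\|\widehat F_t-F_t\|_\mu^2\,dt .$$
The length of an interval $J$ is $|J|$, and a \emph{power of two} is an element of $\{1,2,4,\dots\}$. The letters $c$ and $C$ denote positive constants which may change from line to line. Unless stated otherwise, they depend only on the constant $\kappa$ below. As usual, nets of an abstract class of functions are assumed to be chosen measurably.

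\section{Design and estimator}\label{sec-proc}

\subsection{Collection of models}

A \emph{model} $m$ consists of a nonempty set $S_m$ of functions on $\cX$, a tolerance $\eta_m\ge0$ and a dimension $D_m\ge1$. Its bias at a function $f$ is
$$b_Q(f,m)=\inf_{g\in S_m}\|g-f\|_Q^2+\eta_m,\qquad b(f,m)=b_\mu(f,m).$$
We fix a countable collection of models. It contains the trivial model ($S=\{0\}$, $\eta=0$, $D=1$) and satisfies the following assumption, which concerns only ordinary binary regression.

\medskip
\noindent\textbf{(H)} We have $\sum_m e^{-D_m}\le1$. Moreover, each model has a $[0,1]$-valued estimator $\widehat f_m$ such that, for $N\ge1$ i.i.d.\ copies of any pair $(X,B)\in\cX\times\{0,1\}$ with $X\sim Q$ and $f(x)=\E[B|X=x]$,
$$\E\|\widehat f_m-f\|_Q^2\le\kappa\left(b_Q(f,m)+D_m/N\right).$$

\noindent\textbf{Examples of models.} The risk bound in (H) holds with a numerical constant $\kappa$ in the following cases (Section \ref{sec-pf-reg}).
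\begin{enumerate}[(i)]
\item $S_m$ has at most $e^{D_m}$ elements, all $[0,1]$-valued, and $\eta_m=0$. This covers discretized trees, sparse expansions and networks, and nets of any totally bounded class. One can take $\widehat f_m\in S_m$.
\item $S_m$ is any linear space of dimension at most $D_m$, and $\eta_m=0$.
\item $S_m$ is a class of $[0,1]$-valued functions which, for every finitely supported $Q$, is covered by $e^{D_m}$ balls of $L^2(Q)$ with radius $\sqrt{\eta_m}$.
\end{enumerate}

\subsection{Regression at a fixed time}\label{sec-reg}

Given $N\ge3$ observations $(X_i,B_i)$, form three disjoint blocks of size $N'=\lfloor N/3\rfloor$. For $j=1,2$, let $\widehat f_{m,j}$ be the estimator of model $m$ computed on block $j$. Let $(\widehat m,\widehat\jmath)$ minimize
$$\frac1{N'}\sum_{i\in\text{block }3}\big(B_i-\widehat f_{m,j}(X_i)\big)^2+\gamma_{m,j}+\frac{9D_m}{N'},$$
and set
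$$\widehat g=\widehat f_{\widehat m,\widehat\jmath},\qquad \widehat\pi=\gamma_{\widehat m,\widehat\jmath}+D_{\widehat m}/N .$$
A minimizer exists because only finitely many models have dimension below a given bound. In the \emph{plain} version, $\gamma_{m,j}=0$. In the \emph{calibration} version, $\gamma_{m,j}=b(\widehat f_{m,j},m)$. If $N<3$ we put $\widehat g=0$.

\subsection{Three rounds of inspection at a given resolution}\label{sec-rounds}

Let $M$ be a power of two, called the resolution. A \emph{cell} is a half-open dyadic interval $J\subset[0,1)$ of length at most $1/M$. Its fineness is the power of two $s(J)=1/(M|J|)$. A \emph{schedule} associates with each $x$ a partition $\cP(x)$ of $[0,1)$ into cells, in such a way that
\begin{equation}\label{eq-cost}
\sum_{J\in\cP(x)}\sqrt{s(J)}\le41M .
\end{equation}

\noindent\textbf{One round.} Given a schedule $\cP$ and $n_0=\lfloor n/4\rfloor$ new subjects, proceed as follows.
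\begin{enumerate}[1)]
\item For every cell $J$, draw independently one time $\tau_J$, uniform on $J$.
\item Assign subject $i$ to the cell $J\in\cP(X_i)$ with probability $\sqrt{s(J)}/(41M)$, and inspect this subject at $T_i=\tau_J$. With the remaining probability, the subject is not used.
\item For every $J$, compute the plain estimator $\widehat g_J$ from the pairs $(X_i,\delta_i)$ of the subjects assigned to $J$.
\item For every $x$, form the step function equal to $\widehat g_J(x)$ on each $J\in\cP(x)$. The output $G(x,\cdot)$ is its increasing rearrangement on $[0,1)$, extended by $0$ on the left and by $1$ on the right.
\end{enumerate}

\noindent\textbf{Refinement of the schedule.} For $J\in\cP(x)$, let $J^-$ and $J^+$ be the intervals of length $|J|$ adjacent to $J$ on the left and on the right. Put
$$\widehat\Delta_J(x)=\frac1{|J|}\int_{J^+}G(x,t)\,dt-\frac1{|J|}\int_{J^-}G(x,t)\,dt,$$
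and let $y_J=y_J(x)$ be the smallest element of $\{1,4,16,\dots\}$ which is at least $M\widehat\Delta_J(x)$. The refined partition cuts $J$ into equal cells of fineness
\begin{equation}\label{eq-rule}
s'_J=\max\Big\{s(J),\ \min\big(y_J,\ s(J)\sqrt{y_J}\big)\Big\}.
\end{equation}

Let $\cP_1(x)$ be the regular partition into $M$ cells. A first round gives $G_1$ and the refinement $\cP_2$. A second round gives $G_2$ and the refinement $\cP_3$. A third round gives $G_3$, and we set $\widehat F^{(M)}=G_3$. We check in Section \ref{sec-pf-fixed} that $\cP_2$ and $\cP_3$ satisfy (\ref{eq-cost}).

In this design, a subject is more likely to be inspected where its own lifetime is estimated to fall. At the same time, all subjects assigned to a cell share one inspection time, so that each regression targets a single function $F_t$.

\subsection{Choice of the resolution}\label{sec-calib}

The best resolution depends on $F$. Trying every value would divide the sample by $\log n$. Instead, a preliminary stage tests each value on a small number of random times.

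If $n^{2/3}<1200$, take $\widehat M=1$. Otherwise let $\cK$ be the set of powers of two not exceeding $n^{1/3}$, and put
$$N_M=\lfloor n/(400M)\rfloor\ge3,\qquad L_M=\lceil M^{3/4}\rceil\qquad(M\in\cK).$$
When $2M\in\cK$, a \emph{trial at level $M$} draws a uniform time $t\in[0,1)$ and inspects $2N_M$ new subjects at $t$. The calibration version of Section \ref{sec-reg} gives $(\widehat g,\widehat\pi)$ from the first $N_M$ subjects and $(\widehat g',\widehat\pi')$ from the first $N_{2M}$. The trial returns
$$Z=\frac1{N_M}\sum_{i=N_M+1}^{2N_M}\Big[(\delta_i-\widehat g'(X_i))^2-(\delta_i-\widehat g(X_i))^2\Big]+\widehat\pi'-\widehat\pi .$$
Let $\overline Z_M$ be the average of $L_M$ independent trials, and let $\widetilde M$ minimize over $\cK$
$$\mathrm{crit}(M)=M^{-2}+\sum_{M'\in\cK,\ M'<M}\overline Z_{M'} .$$
Repeat the whole operation three times independently, and let $\widehat M$ be the median of the three minimizers. This uses at most $(3n/100)\sum_M M^{-1/4}\le n_0$ subjects, whose inspection times depend on no status.

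Our estimator is $\widehat F=\widehat F^{(\widehat M)}$, computed on new subjects. The complete design has four stages.

\section{Non-asymptotic upper bounds}\label{sec-up}

\subsection{Risk at a given resolution}

Define
$$\rho_t(M)=\inf_m\Big\{b(F_t,m)+\frac{MD_m}{n}\Big\},\qquad\rho(M)=\int_0^1\rho_t(M)\,dt .$$
This is the index of resolvability \citep{BaCo91} of an uncensored sample of size $n/M$.

\begin{theorem}\label{T-fixed}
Assume \textup{(H)}. For every law of $(X,Y)$, every $n\ge4$ and every power of two $M$,
$$\E\|\widehat F^{(M)}-F\|^2\le C\big(M^{-2}+\rho(M)\big).$$
The first round alone satisfies $\E\|G_1-F\|^2\le C\big(M^{-1}+\rho(M)\big)$.
\end{theorem}

\subsection{Oracle inequality}

\begin{theorem}\label{T-main}
Assume \textup{(H)}. For every law of $(X,Y)$ and every $n\ge4$,
\begin{equation}\label{eq-main}
\E\|\widehat F-F\|^2\le C\inf_{D\ge1}\left\{\int_0^1\min_{m:\,D_m\le D}b(F_t,m)\,dt+\Big(\frac Dn\Big)^{2/3}\right\},
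\end{equation}
where $C$ depends only on $\kappa$.
\end{theorem}

\noindent\textbf{Comments on Theorem \ref{T-main}}
\begin{enumerate}[1)]
\item The bias is measured in the same norm as the risk, and the best model may vary with $t$ in any way. The lifetime may have atoms which move with $x$. There is no restriction on the dimensions of the models.
\item The procedure of Theorem \ref{T-fixed} does not use $\mu$. The choice of $\widehat M$ uses it only to compute the distance from $\widehat f_{m,j}$ to $S_m$. This distance is zero when $\widehat f_m\in S_m$, so for models of type (i) the whole procedure runs with $\mu$ unknown. For types (ii) and (iii), the preliminary stage requires the law of the covariate.
\item Smoothness in time can be exploited as well. Inspect a fixed fraction of the subjects at independent uniform times. Then apply Section \ref{sec-reg} on $\cX\times[0,1)$, with tensor product models and the additional model $\{\widehat F\}$. By Lemma \ref{L-reg}, the risk is at most a multiple of the smaller of (\ref{eq-main}) and the tensor product oracle bound of \citet{Plancade}.
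\end{enumerate}

\section{Minimax study}\label{sec-mini}

\subsection{Minimax risks}

For a class $\cH$ of functions on $\cX$, consider the conditional c.d.f.'s $F$ such that every $F_t$, $t\in[0,1)$, is $\mu$-almost everywhere equal to an element of $\cH$. We denote by
$$\Ru(\cH,\mu)\le\Rs(\cH,\mu)\le\Ro(\cH,\mu)$$
the minimax risks over this set for uncensored data, sequential designs and one-stage designs respectively. In the last two, the infimum is over both the design and the estimator. When $\mu$ is omitted, it is unknown and the supremum is also taken over $\mu$.

\subsection{Upper bound under an entropy condition}

\begin{corollary}\label{C-ent}
Let $\cH_1,\cH_2,\dots$ be classes of $[0,1]$-valued functions. Assume that, for every $\varepsilon\le1$, $\cH_l$ has an $\varepsilon$-net in $L^2(\mu)$ with at most $\exp(A_l\varepsilon^{-p_l})$ elements, where $p_l>0$. There is a single four-stage procedure such that, for every $l$ and every $F$ whose sections $F_t$ lie in $\cH_l$,
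$$\E\|\widehat F-F\|^2\le C(l,A_l,p_l)\,n^{-2/(3+p_l)} .$$
\end{corollary}

To see this, take as models the $2^{-j}$-nets of the $\cH_l$, $j\ge1$, with dimensions $A_l2^{jp_l}+l+j$, and use in (\ref{eq-main}) a radius of order $n^{-1/(3+p_l)}$. If $\mu$ has a bounded density with respect to a known measure, the nets can be built for that measure. For instance, regularity $\beta>0$ in $k$ covariates gives the rate $n^{-2\beta/(3\beta+k)}$, with no lower limit on $\beta$ and no smoothness in time.

\subsection{Lower bound for sequential designs}

\begin{theorem}\label{T-seq}
Let $\cH$ be convex and contain the constants $0$ and $1$. Let $A_1,\dots,A_d$ be disjoint sets with $\mu(A_j)=1/d$. Assume that, for every $z$ in some cube $h+[-\varepsilon,\varepsilon]^d\subset[0,1]^d$, the function $\sum_jz_j\1_{A_j}$ is $\mu$-almost everywhere equal to an element of $\cH$. Then
$$\Rs(\cH,\mu)\ge\varepsilon^2/16\qquad\text{for all } n\le d/(80\varepsilon^3).$$
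\end{theorem}

Let $v(\varepsilon)$ be the shattering dimension of $\cH$. It is the largest $d$ for which there are points $x_1,\dots,x_d$ and levels $a_1,\dots,a_d$ with the following property: for every $I\subset\{1,\dots,d\}$, some $f\in\cH$ satisfies $f(x_j)\ge a_j+\varepsilon$ for $j\in I$ and $f(x_j)\le a_j$ for $j\notin I$.

\begin{corollary}\label{C-conv}
\begin{enumerate}[(a)]
\item For every linear space $S$ of dimension $D\le n$ containing the constants,
$$c\,(D/n)^{2/3}\le\Rs(S)\le C\,(D/n)^{2/3}.$$
\item Let $\cH$ be any convex class of $[0,1]$-valued functions containing $0$ and $1$, and let $0<\varepsilon\le1/2$. Then
\begin{align*}
\Rs(\cH)&\ge\varepsilon^2/16&&\text{if } n\le v(2\varepsilon)/(80\varepsilon^3),\\
\Rs(\cH)&\le C\varepsilon^2&&\text{if } n\ge v(c\varepsilon)\log(2/\varepsilon)/\varepsilon^3 .
\end{align*}
\item If in addition $v(\varepsilon)\asymp\varepsilon^{-p}$ as $\varepsilon\to0$, for some $p>0$, then $\Rs(\cH)\asymp n^{-2/(3+p)}$.
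\end{enumerate}
The constants in (a) and (b) are numerical.
\end{corollary}

In case (c), ordinary regression has rate $n^{-2/(2+p)}$ \citep{RST17}. At accuracy $\varepsilon$, current status censoring thus multiplies the required sample size by a factor of exact order $1/\varepsilon$, for every such class.

\subsection{Lower bound for one-stage designs}

\begin{theorem}\label{T-one}
Let $\mu$ be uniform on $[0,1]$, and let $\cH$ be the class of $[0,1]$-valued step functions with at most $2d$ pieces, $1\le d\le n$. Then, with numerical constants,
$$c\Big(\frac dn\Big)^{2/3}\le\Rs(\cH,\mu)\le C\Big(\frac{d\log(n+1)}n\Big)^{2/3}
\quad\text{and}\quad\Ro(\cH,\mu)\ge c\Big(\frac dn\Big)^{1/2}.$$
\end{theorem}

This class is approximated, with bias $O(d/n)$, by a single finite model of dimension $O(d\log(n+1))$. Hence no one-stage procedure satisfies (\ref{eq-intro}) with $\alpha>1/2$, even if it knows $\mu$ and the model. The value $\alpha=1/2$ is attained by $G_1$, with $M$ of order $\sqrt{n/D}$.

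\subsection{Stochastically monotone lifetimes}

The gap between the two kinds of design also occurs for a standard convex model, isotonic distributional regression \citep{HZG21}. There, under the uniform law, sequential inspection removes the polynomial cost of censoring entirely.

\begin{theorem}\label{T-iso}
Let $k\ge3$, let $\mu$ be uniform on $[0,1]^k$, and let $\cH$ be the class of $[0,1]$-valued functions which are non-increasing in each coordinate. For $n\ge2$, with constants depending on $k$,
$$\Ro(\cH,\mu)\asymp n^{-1/(k+1)},\qquad c\,n^{-1/k}\le\Ru(\cH,\mu)\le\Rs(\cH,\mu)\le C\,n^{-1/k}\log^2n .$$
\end{theorem}

For this class, Corollary \ref{C-ent} gives $n^{-2/(2k+1)}$ in four stages, which already beats every one-stage design. The sharper bound uses a separate design based on bisection. It does not contradict Corollary \ref{C-conv}, which concerns the least favourable $\mu$.

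\section{Discussion}\label{sec-disc}

\subsection{Summary of the results}

The variance term of a general oracle inequality is $D/n$ for uncensored data, $(D/n)^{2/3}$ for well-timed inspections, and $(D/n)^{1/2}$ for inspections fixed in advance. Four stages suffice for the middle bound, including adaptation, at the cost of a constant factor.

\subsection{Relation to earlier work}

The regression view of current status data is that of \citet{BC09} and \citet{Plancade}, and the idea of matching inspection times to lifetimes comes from the latter. Refining a preliminary estimate is a familiar principle of active regression \citep{CWN05}. There the experimenter chooses the whole design point and the class is piecewise smooth. Here the covariate is random and the models are arbitrary.

Several tools are borrowed. Lemma \ref{L-reg} is a variant of penalized selection \citep{BBM99} on a hold-out sample. The telescoping criterion of Section \ref{sec-calib} is in the spirit of multilevel Monte Carlo \citep{Giles08}. Theorem \ref{T-seq} uses Assouad's method \citep{Tsy09} in its form for adaptive sampling \citep{ACD13}. Theorem \ref{T-iso} combines noisy binary search \citep{KK07,MN21}, a rule of the type of \citet{Lepski90}, and a variant of the antichain construction of \citet{HWCS19}. To our knowledge, the refinement rule (\ref{eq-rule}), the calibration without logarithmic loss and the resulting bounds are new.

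\subsection{Perspectives}

We have not optimized the constants, and we do not know whether fewer than four stages suffice for (\ref{eq-main}). Theorem \ref{T-one} does not say that one-stage designs are suboptimal for every model. Theorem \ref{T-iso} shows that (\ref{eq-main}) can be improved for particular pairs $(\cH,\mu)$. A description of $\Rs(\cH,\mu)$ for every such pair remains open.

\section{Proofs}\label{sec-proofs}

\subsection{Regression at a fixed time}\label{sec-pf-reg}

\begin{lemma}\label{L-reg}
Assume \textup{(H)}, and let the observations be i.i.d.\ with covariate law $Q$ and regression function $f$.
\begin{enumerate}[(a)]
\item For the plain version and every $N\ge0$,
$$\E\|\widehat g-f\|_Q^2\le C\inf_m\{b_Q(f,m)+D_m/(N+1)\}.$$
\item For the calibration version with $Q=\mu$ and $N\ge3$, let $W=\|\widehat g-f\|_\mu^2+\widehat\pi$ and $\iota=\inf_m\{b(f,m)+D_m/N\}$. Then $W\ge\iota/2$ and $\E W^2\le C\iota^2$.
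\end{enumerate}
\end{lemma}

\begin{proof}
For a $[0,1]$-valued $g$, let $\ell_g=(B-g(X))^2-(B-f(X))^2$ and $\sigma_g^2=\|g-f\|_Q^2$. Then $|\ell_g|\le1$, $\E\ell_g=\sigma_g^2$ and $\E\ell_g^2\le4\sigma_g^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\E e^{-\ell_g/8}\le e^{-\sigma_g^2/16}$ and $\E e^{\ell_g/8}\le e^{3\sigma_g^2/16}$. Hence the average $\overline\ell_g$ of $N'$ copies satisfies
\begin{equation}\label{eq-dev}
\Pb\Big[|\overline\ell_g-\sigma_g^2|>\frac{\sigma_g^2}2+\frac{8x}{N'}\Big]\le2e^{-x},\qquad x\ge0 .
\end{equation}
Condition on the first two blocks and apply (\ref{eq-dev}) to each $\widehat f_{m,j}$, with $x+D_m$ in place of $x$. With probability at least $1-4e^{-x}$, the definition of $(\widehat m,\widehat\jmath)$ gives, for all $(m,j)$,
$$\tfrac12\|\widehat g-f\|_Q^2+\gamma_{\widehat m,\widehat\jmath}+\frac{D_{\widehat m}}{N'}\le V_{m,j}+\frac{17D_m+16x}{N'},$$
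where $V_{m,j}=\frac32\|\widehat f_{m,j}-f\|_Q^2+\gamma_{m,j}$. The variables $V_{m,1}$ and $V_{m,2}$ are i.i.d., so $\E\min_jV_{m,j}^2\le\E[V_{m,1}V_{m,2}]=(\E V_{m,1})^2$. In both versions $\gamma_{m,1}\le2\|\widehat f_{m,1}-f\|_Q^2+2b_Q(f,m)$, so (H) gives $\E V_{m,1}\le C(b_Q(f,m)+D_m/N)$. Integrating over $x$ and using $D_m\ge1$, we obtain
$$\E\big(\|\widehat g-f\|_Q^2+\widehat\pi\big)^2\le C\big(b_Q(f,m)+D_m/N\big)^2\qquad\text{for all } m.$$
This proves the upper bounds; (a) is trivial for $N<3$. Finally, in the calibration version, $b(f,\widehat m)\le2\|\widehat g-f\|_\mu^2+2b(\widehat g,\widehat m)$, whence $\iota\le2W$.
\end{proof}

\noindent\textbf{Verification of the examples.} For (i), take the least-squares estimator over $S_m$ and use (\ref{eq-dev}) with a union bound.

For (ii), the estimator of \citet{FW02} has expected excess quadratic risk at most $2D_m/N$ over $S_m$, for every law of $(X,B)$ with $|B|\le1$; see also \citet[equation (4)]{MVZ21}. Truncation to $[0,1]$ only reduces the risk.

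For (iii) we use a transductive form of the progressive mixture rule \citep{Catoni04}. To predict at a new point $X_{N+1}$, choose a $[0,1]$-valued $\sqrt{\eta_m}$-net for the empirical measure of $X_1,\dots,X_{N+1}$, symmetrically in these points. For $0\le i\le N$, let $p_i$ be the average of the net with weights proportional to $\exp(-\frac12\sum_{j\le i}(B_j-g(X_j))^2)$. Predict with the mean of the $p_i(X_{N+1})$. The map $z\mapsto e^{-(B-z)^2/2}$ is concave on $[0,1]$, so for every $g$ in the net
$$\sum_{i=1}^{N+1}(B_i-p_{i-1}(X_i))^2\le\sum_{i=1}^{N+1}(B_i-g(X_i))^2+2D_m .$$
Take for $g$ the element closest to a fixed $g_0\in S_m$, and take expectations. Exchanging $X_i$ with $X_{N+1}$ in the $i$-th term and applying Jensen's inequality, we bound the risk by $2\|g_0-f\|_Q^2+2\eta_m+2D_m/(N+1)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T-fixed}}\label{sec-pf-fixed}

\subsubsection{The refinements are schedules}

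Fix $x$ and $r\in\{1,2\}$. In $\cP_r(x)$, the cells lying in a given cell of $\cP_1$ have the same length. Hence each real $t$ belongs to at most five of the intervals $J^-\cup J\cup J^+$, $J\in\cP_r(x)$: three from the cell of $\cP_1$ containing $t$, and one from each of its neighbours. Moreover, $\widehat\Delta_J$ is at most the mass of $J^-\cup J\cup J^+$ under the probability measure $dG_r(x,\cdot)$. Therefore
\begin{equation}\label{eq-five}
\sum_{J\in\cP_r(x)}\widehat\Delta_J(x)\le5 .
\end{equation}
If $J$ is actually cut, then $y_J\ge4$, so that $y_J\le4M\widehat\Delta_J$. By (\ref{eq-rule}), its pieces contribute $(s'_J/s(J))\sqrt{s'_J}\le\sqrt{y_J}\sqrt{y_J}=y_J$ to the sum in (\ref{eq-cost}). Each refinement thus adds at most $20M$ to this sum, whose initial value is $M$. This proves (\ref{eq-cost}) for $\cP_2$ and $\cP_3$. All finenesses are at most $4M$, so only finitely many cells occur.

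\subsubsection{Estimation error of one round}

For round $r$, define
$$F^\circ_r(x,t)=F(x,\tau_J)\qquad\text{for } t\in J\in\cP_r(x),$$
extended by $0$ on the left of $[0,1)$ and by $1$ on the right. This function is non-decreasing in $t$. We claim that
\begin{equation}\label{eq-est}
\E\|G_r-F_r^\circ\|^2\le C\rho(M),\qquad r=1,2,3 .
\end{equation}

Condition on the previous rounds, and let $U_J=\{x:J\in\cP_r(x)\}$. Increasing rearrangement does not increase the $L^2$ distance to a non-decreasing function \citep{CFG09}. Hence
$$\|G_r-F_r^\circ\|^2\le\sum_J|J|\,\mathcal E_J,\qquad\mathcal E_J=\int_{U_J}(\widehat g_J-F_{\tau_J})^2d\mu .$$
Suppose that $\mu(U_J)>0$. The number $N_J$ of subjects assigned to $J$ is binomial with parameters $n_0$ and $q_J=\mu(U_J)\sqrt{s(J)}/(41M)$, so $\E[1/(N_J+1)]\le1/(n_0q_J)$. Given $N_J$ and $\tau_J=t$, these subjects are i.i.d., with covariate law $\mu(\cdot|U_J)$ and regression function $F_t$. By Lemma \ref{L-reg}(a), for every $m$ and every $g\in S_m$,
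\begin{equation}\label{eq-cell}
\E[\mathcal E_J\mid\tau_J=t]\le C\left\{\int_{U_J}\big((g-F_t)^2+\eta_m\big)d\mu+\frac{MD_m}{n\sqrt{s(J)}}\right\}.
\end{equation}
This also holds when $\mu(U_J)=0$. Since $\tau_J$ is uniform on $J$,
$$\sum_J|J|\,\E\mathcal E_J=\int_0^1\sum_{J\ni t}\E[\mathcal E_J\mid\tau_J=t]\,dt .$$
For fixed $t$, the sets $U_J$ with $J\ni t$ form a partition of $\cX$, and the corresponding $s(J)$ are distinct powers of two. Sum (\ref{eq-cell}) over these cells with the same $(m,g)$, then minimize over $(m,g)$. The inner sum is at most $C\rho_t(M)$, which proves (\ref{eq-est}).

\subsubsection{Approximation error of the last schedule}

Fix $x$, and let $\Delta_J$ be the oscillation of $F(x,\cdot)$ on $J$. By monotonicity, the oscillations on disjoint subintervals of an interval $I$ sum to at most $\Delta_I$. For every round,
\begin{equation}\label{eq-app}
\int_0^1(F_r^\circ-F)^2(x,t)\,dt\le\sum_{J\in\cP_r(x)}|J|\Delta_J^2 .
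\end{equation}
For $r=1$ the right side is at most $1/M$. With (\ref{eq-est}), this proves the statement on $G_1$.

Let now $r\in\{1,2\}$ and $J\in\cP_r(x)$. On $J^+$, the function $F_r^\circ(x,\cdot)$ is at least $\sup_JF(x,\cdot)$. On $J^-$, it is at most $\inf_JF(x,\cdot)$. Therefore
$$\Delta_J\le\widehat\Delta_J+e_J,\qquad e_J=\frac1{|J|}\int_{J^-\cup J^+}|G_r-F_r^\circ|(x,t)\,dt .$$
By the Cauchy--Schwarz inequality and the overlap bound above, $\sum_J|J|e_J^2\le10\int_0^1(G_r-F_r^\circ)^2(x,t)\,dt$. Since $\widehat\Delta_J\le y_J/M$, we have $\Delta_J^2\le2y_J\widehat\Delta_J/M+2e_J^2$. With (\ref{eq-five}), this gives
\begin{equation}\label{eq-B}
\Gamma_r(x):=\sum_{J\in\cP_r(x)}\frac{\Delta_J^2}{M\max(y_J,s(J))}\le\frac{10}{M^2}+20\int_0^1(G_r-F_r^\circ)^2(x,t)\,dt .
\end{equation}

Consider $J\in\cP_2(x)$, contained in $I\in\cP_1$. Below, $y_I$ refers to the first round and $y_J$ to the second. By (\ref{eq-rule}), $s(J)=\sqrt{y_I}$, so
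$$s'_J=\max\big\{s(J),\min(y_J,\sqrt{y_Iy_J})\big\}.$$
The pieces of $J$ in $\cP_3(x)$ contribute at most $\Delta_J^2/(Ms'_J)$ to the right side of (\ref{eq-app}). There are two cases.
\begin{itemize}
\item If $y_J\le y_I$, then $s'_J=\max(s(J),y_J)$. These cells contribute at most $\Gamma_2(x)$ in total.
\item If $y_J>y_I$, then $s'_J\ge y_I$. Since $\sum_{J\subset I}\Delta_J^2\le\Delta_I^2$, these cells contribute at most $\sum_I\Delta_I^2/(My_I)=\Gamma_1(x)$.
\end{itemize}
Thus $\|F_3^\circ-F\|^2\le\int(\Gamma_1+\Gamma_2)\,d\mu$. By (\ref{eq-B}) and (\ref{eq-est}), the expectation of this quantity is at most $C(M^{-2}+\rho(M))$. Applying (\ref{eq-est}) with $r=3$ concludes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{T-main}}

Fix $D\ge1$ and put
$$\beta(t)=\min_{m:\,D_m\le D}b(F_t,m),\qquad R=\int_0^1\beta(t)\,dt+(D/n)^{2/3}.$$
The trivial model gives $\beta\le1$. Since the loss is at most $1$, we may assume that $R\le1$ and $n^{2/3}\ge1200$. Let $\Phi(M)=M^{-2}+\rho(M)$. The three rounds use subjects independent of $\widehat M$, so by Theorem \ref{T-fixed} it suffices to prove
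\begin{equation}\label{eq-goal}
\E\,\Phi(\widehat M)\le CR .
\end{equation}

The function $M\mapsto\rho_t(M)$ is non-decreasing and $\rho_t(2M)\le2\rho_t(M)$. For $M\in\cK$,
\begin{equation}\label{eq-rho}
M/n\le\rho_t(M)\le\beta(t)+z_M,\qquad z_M=\min(2,MR^{3/2}).
\end{equation}
Let $M^*$ be the largest power of two not exceeding $R^{-1/2}$. Then $M^*\in\cK$ and $\Phi(M^*)\le6R$.

\subsubsection{Moments of a trial}

Let $w_t(M)$ be the expectation of the variable $W$ of Lemma \ref{L-reg}(b) for $f=F_t$ and $N=N_M$. Since $400M/n\le1/N_M\le800M/n$, the lemma gives
\begin{equation}\label{eq-w}
\tfrac12\rho_t(M)\le w_t(M)\le C\rho_t(M).
\end{equation}
In a trial at level $M$ and time $t$, let $W$ and $W'$ correspond to $\widehat g$ and $\widehat g'$. Given the first $N_M$ subjects, $Z$ has mean $W'-W$ and variance at most $4\|\widehat g'-\widehat g\|_\mu^2/N_M\le8(W+W')/N_M$. By Lemma \ref{L-reg}(b) and the left side of (\ref{eq-rho}),
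\begin{equation}\label{eq-Z}
\E[Z\mid t]=w_t(2M)-w_t(M),\qquad\E[Z^2\mid t]\le C\rho_t(M)^2 .
\end{equation}

\subsubsection{Truncation}

Consider one of the three repetitions, and fix $u\ge R$. For the analysis, replace the result of a trial at level $M$ and time $t$ by zero whenever $\beta(t)>uM^{3/4}$. Write $\overline Z{}^u_M$ for the modified averages. The probability that some trial is modified is at most
\begin{equation}\label{eq-trunc}
\int_0^1\sum_M2M^{3/4}\1_{\{uM^{3/4}<\beta(t)\}}\,dt\le CR/u .
\end{equation}
Write $\sum_{M'<M}\overline Z{}^u_{M'}=A(M)+\xi(M)$, where $A(M)$ is deterministic and $\xi(M)$ is centred.

\subsubsection{The mean of the criterion}

Let $M_t$ be the smallest power of two with $\beta(t)\le uM_t^{3/4}$. By (\ref{eq-Z}), the means telescope for each $t$:
$$A(M)=\int_0^1\big[w_t(M)-w_t(\min(M,M_t))\big]dt .$$
We have $M_t\le1+2(\beta(t)/R)^{4/3}$. Hence, by (\ref{eq-rho}),
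$$\rho_t(\min(M,M_t))\le\beta(t)+R^{3/2}+2R^{1/6}\beta(t)^{4/3}\le3\beta(t)+R .$$
With (\ref{eq-w}), we conclude that
\begin{equation}\label{eq-A}
\tfrac12\rho(M)-CR\le A(M)\le C\rho(M).
\end{equation}

\subsubsection{The fluctuations of the criterion}

Multiplying the right inequality of (\ref{eq-rho}) by $\rho_t(M)$ and using $2\rho_t\beta\le\rho_t^2+\beta^2$, we get $\rho_t(M)^2\le\beta(t)^2+2z_M\rho_t(M)$. The trials are independent, so (\ref{eq-Z}) gives
$$\mathrm{Var}\,\xi(M)\le C\int_0^1\beta(t)^2\sum_{M'\ge M_t}M'^{-3/4}\,dt+C\rho(M)\sum_{M'}M'^{-3/4}z_{M'} ,$$
the sums being over powers of two. When $\beta(t)>0$, the first sum is at most $Cu/\beta(t)$. The second is geometric on both sides of $M'=R^{-3/2}$, and is at most $CR^{9/8}\le CR$. Thus
$$\mathrm{Var}\,\xi(M)\le CR\,\big(u+\rho(M)\big).$$
For $j\ge0$, the set $\{M\in\cK:u+\rho(M)\le2^{j+1}u\}$ is an initial segment of $\cK$, and $\xi$ has independent increments. By Kolmogorov's inequality, the probability that $|\xi|$ exceeds $2^ju/4$ on this segment is at most $C2^{-j}R/u$. Summing over $j$, we find that with probability at least $1-CR/u$,
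\begin{equation}\label{eq-xi}
|\xi(M)|\le\big(u+\rho(M)\big)/4\qquad\text{for all }M\in\cK .
\end{equation}

\subsubsection{Conclusion}

By (\ref{eq-trunc}), (\ref{eq-A}) and (\ref{eq-xi}), with probability at least $1-CR/u$,
$$\widetilde M^{-2}+\tfrac14\rho(\widetilde M)-Cu\le\mathrm{crit}(\widetilde M)\le\mathrm{crit}(M^*)\le Cu .$$
On this event, $\widetilde M$ belongs to the set $\{M\in\cK:M^{-2}\le C_1u,\ \rho(M)\le C_1u\}$, for a constant $C_1$. This set is an interval of $\cK$, so it contains the median of the three minimizers as soon as it contains two of them. Therefore
$$\Pb\big[\Phi(\widehat M)>2C_1u\big]\le3(CR/u)^2\qquad\text{for all }u\ge R .$$
Integration over $u$ gives (\ref{eq-goal}). \hfill$\Box$

\subsection{Proof of Theorem \ref{T-seq}}

Let $K=\lceil1/(4\varepsilon)\rceil$, $I_l=[(l-1)/K,l/K)$ and $c_l=1/8+(l-1)\varepsilon\le3/8$ for $1\le l\le K$. For $\sigma\in\{-1,1\}^{K\times d}$, set
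$$F_\sigma(x,t)=c_l+\tfrac12(h_j+\varepsilon\sigma_{lj})\qquad\text{for }x\in A_j,\ t\in I_l,$$
with $F_\sigma=0$ for $t<0$ and $F_\sigma=1$ for $t\ge1$. This function is non-decreasing in $t$ because $c_{l+1}-c_l=\varepsilon$. On $[0,1)$ its values lie in $[1/8,7/8]$. Each section is the midpoint of the constant $2c_l$ and of a function given by the cube, so it agrees $\mu$-almost everywhere with an element of $\cH$.

Fix a sequential design, and let $N_{lj}$ be the number of subjects with $(X_i,T_i)\in A_j\times I_l$. Flipping $\sigma_{lj}$ changes $F_\sigma$ by $\varepsilon$ on $A_j\times I_l$ and nowhere else. The Kullback divergence between Bernoulli laws with parameters $p$ and $q$ is at most $(p-q)^2/(q(1-q))$. By the chain rule, the divergence between the laws of the observations before and after the flip is at most $10\varepsilon^2\E_\sigma N_{lj}$.

Since $\sum_{l,j}N_{lj}\le n$, the average of these divergences over $(\sigma,l,j)$ is at most $10\varepsilon^2n/(Kd)\le40n\varepsilon^3/d\le1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. Hence any guess of $\sigma$ has average probability of error at least $1/4$ per coordinate.

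Given an estimator, guess $\sigma_{lj}$ by comparing its mean on $A_j\times I_l$ with the two possible values. A wrong guess contributes at least $(\varepsilon/2)^2/(Kd)$ to the loss. The average risk is therefore at least $\varepsilon^2/16$. \hfill$\Box$

\subsection{Proof of Corollary \ref{C-conv}}

If one model of dimension $D\le n$ has bias at most $\eta$ at every $F_t$, then Theorem \ref{T-fixed}, with $M$ of order $(n/D)^{1/3}$, gives the risk bound
\begin{equation}\label{eq-single}
C\big(\eta+(D/n)^{2/3}\big)
\end{equation}
without knowledge of $\mu$. The bound is trivial if $D>n$ or $n<4$.

(a) The upper bound is (\ref{eq-single}) for a model of type (ii). For the lower bound, there are $D$ points on which the restriction of $S$ is all of $\mathbb R^D$. Apply Theorem \ref{T-seq} with $\mu$ uniform on these points, $h_j=1/2$ and $\varepsilon=(D/(80n))^{1/3}$.

(b) If a convex class shatters $d$ points with gap $2\varepsilon$, its restriction to them contains the cube $\prod_j[a_j,a_j+2\varepsilon]$. This follows by taking convex combinations one coordinate at a time. Theorem \ref{T-seq} then gives the lower bound.

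For the upper bound, let $H(\varepsilon)$ be the logarithm of the covering number of $\cH$ at radius $\varepsilon$ in $L^2(Q)$, maximized over finitely supported $Q$. We apply (\ref{eq-single}) to a model of type (iii), with $\eta=\varepsilon^2$ and $D=1+H(\varepsilon)$. By \citet[Theorem 1]{MV03}, $H(\varepsilon)\le Cv(c\varepsilon)\log(2/\varepsilon)$, which proves the claim.

(c) For $a$ large enough, $v(a\varepsilon)\le v(\varepsilon)/2$ for all $\varepsilon>0$. Under this condition, \citet[Theorem 1.3]{RV06} give $H(\varepsilon)\le C_av(c\varepsilon)$. The logarithm in (b) disappears, and we take $\varepsilon$ of order $n^{-1/(3+p)}$ in both bounds. \hfill$\Box$

\subsection{Proof of Theorem \ref{T-one}}

\begin{lemma}\label{L-one}
Let $A_1,\dots,A_N$ be a partition of $\cX$ with $\mu(A_j)=1/N$, and let $a_1,\dots,a_N\in\{0,\dots,K-1\}$. Assume that, for every $\theta\in\{0,\dots,K-1\}$ and every $\sigma\in\{0,1\}^N$, the lifetime defined by
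$$Y=(a_j+\theta+\sigma_j)/(2K)\qquad\text{on }\{X\in A_j\}$$
has all its sections $F_t$ in $\cH$. If $NK\ge2n$, then $\Ro(\cH,\mu)\ge1/(16K)$. If $N\ge2n$, then $\Ru(\cH,\mu)\ge1/(16K)$.
\end{lemma}

\begin{proof}
Draw $\theta$ and $\sigma$ uniformly and independently. Reveal $\theta$ to the estimator once the inspection times have been chosen. Let $I_j=[(a_j+\theta)/(2K),(a_j+\theta+1)/(2K))$. The function $F$ equals $1-\sigma_j$ on $A_j\times I_j$ and does not depend on $\sigma_j$ elsewhere.

Say that $j$ is hit if some $(X_i,T_i)$ lies in $A_j\times I_j$. In a one-stage design, $(X_i,T_i)$ is independent of $\theta$, and it produces a hit for at most one value of $\theta$. The expected number of indices hit is thus at most $n/K\le N/2$. If $j$ is not hit, $\sigma_j$ is uniform given the observations, and $A_j\times I_j$ contributes at least $1/(8NK)$ to the conditional risk. This proves the first claim.

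With uncensored data, $\sigma_j$ remains uniform whenever $A_j$ contains no $X_i$. If $N\ge2n$, this is the case for at least $N/2$ indices.
\end{proof}

Take $K=\lceil\sqrt{2n/d}\,\rceil$. Cut $[0,1]$ into $d$ blocks of $K$ equal intervals each, and let $a_j$ be the rank of the interval $A_j$ in its block, starting from $0$. Within a block, $Y$ is a non-decreasing function of $X$. Hence each $F_t$ has at most $2d$ pieces. Since $NK=dK^2\ge2n$, Lemma \ref{L-one} gives the bound on $\Ro$.

The lower bound on $\Rs$ is Theorem \ref{T-seq} for the regular histograms with $d$ pieces and $\varepsilon=(d/(80n))^{1/3}$. For the upper bound, round the knots and the values to multiples of $1/n$. This gives a finite model with at most $(n+1)^{4d}$ elements and bias at most $2d/n+n^{-2}$, and (\ref{eq-single}) applies. \hfill$\Box$

\subsection{Proof of Theorem \ref{T-iso}}

Constants now depend on $k$, and we may assume that $n$ is large.

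\subsubsection{Lower bounds and the one-stage upper bound}

Cut $[0,1]^k$ into $N=q^k$ equal cubes indexed by $\{0,\dots,q-1\}^k$. Let $a_j$ be the sum of the indices of the cube $A_j$, and let $K=kq$. The lifetimes of Lemma \ref{L-one} are then non-decreasing in each coordinate, so their sections lie in $\cH$. The choice $q=\lceil(2n)^{1/(k+1)}\rceil$ gives the lower bound on $\Ro$, and $q=\lceil(2n)^{1/k}\rceil$ gives the lower bound on $\Ru$.

For $k\ge3$, $\cH$ has $\varepsilon$-nets in $L^2(\mu)$ of log-cardinality at most $C\varepsilon^{-2(k-1)}$ \citep{GaoW07}. Apply the second part of Theorem \ref{T-fixed} to such a net, with $\varepsilon^2$ and $1/M$ of order $n^{-1/(k+1)}$. This gives $\Ro\le Cn^{-1/(k+1)}$.

\subsubsection{A sequential estimator for each accuracy}

Let $L=\lceil\log_2n\rceil$. For $a\in\{1,1/2,1/4,\dots\}$, put $q_a=\lfloor(na^3/(32L^3))^{1/k}\rfloor$. Keep the values of $a$ for which $q_a\ge1$. There are at most $L$ of them, and the smallest, $a_0$, is at most $CLn^{-1/3}$. Give each value its own group of $\lfloor n/L\rfloor$ subjects, and cut $[0,1]^k$ into $q_a^k$ equal cubes.

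Fix $a$ and a cube $A$, and let $\overline F(t)=\Pb[Y\le t\mid X\in A]$. For each level $y\in\{a,2a,\dots,1\}$, bisect $[0,1)$ $L$ times as follows. Inspect $2L/a^2$ new subjects of the cube at the midpoint of the current interval. Keep the left half if the frequency of $\delta=1$ is at least $y$, and the right half otherwise. Let $[l_y,r_y)$ be the final interval, and set
$$\widehat F_a(x,t)=a\cdot\#\{y:r_y\le t\},\qquad x\in A .$$

Each cube needs $2L^2/a^3$ subjects and contains at least $16L^2/a^3$ on average. In total there are at most $n$ cubes and at most $n$ bisection steps. By the inequalities of Chernoff and Hoeffding, with probability at least $1-C/n$, every cube has enough subjects and every frequency is within $a$ of its mean. If subjects are lacking, the final estimator is set to $0$. We work on the good event.

If $r_y\le t<1$, then $\overline F(t)\ge y-a$. If $0\le t<l_y$, then $\overline F(t)<y+a$. Hence $|\widehat F_a(x,t)-\overline F(t)|\le2a$ outside the final intervals, whose total length is at most $1/(na)$.

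For fixed $t$, the oscillations of $F_t$ on the cubes of a diagonal chain sum to at most $1$, and at most $kq_a^{k-1}$ chains cover the grid. The proportion of cubes with oscillation larger than $a$ is therefore at most $k/(aq_a)$. It follows that the set
$$B_a=\{(x,t):|\widehat F_a-F|(x,t)>3a\}$$
has measure at most $k/(aq_a)+1/(na)$.

\subsubsection{Combining the accuracies}

Put $\widetilde F_1=\widehat F_1$. For $a<1$, let $\widetilde F_a(x,t)$ be the point closest to $\widehat F_a(x,t)$ among those within $9a$ of $\widetilde F_{2a}(x,t)$. The final estimator is $\widetilde F_{a_0}$, truncated to $[0,1]$.

If $(x,t)$ lies in no $B_a$, then $\widetilde F_a=\widehat F_a$ at this point for all $a$, and the error is at most $3a_0$. Otherwise, let $a$ be the largest value with $(x,t)\in B_a$. Then $a<1$ and $\widetilde F_{2a}=\widehat F_{2a}$ is within $6a$ of $F$ at this point. The later corrections sum to at most $18a$, so the error is at most $24a$. Since $k\ge3$, the risk is at most
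$$C\Big(a_0^2+\sum_a\frac a{q_a}+\frac1n\Big)\le C\Big(\frac{L^2}{n^{2/3}}+\Big(\frac{L^3}n\Big)^{1/k}\sum_aa^{1-3/k}\Big)\le CL^2n^{-1/k}.\qquad\Box$$

\begin{thebibliography}{99}\small
\bibitem[Arias-Castro et al.(2013)]{ACD13} Arias-Castro, E., Cand\`es, E., Davenport, M., 2013. On the fundamental limits of adaptive sensing. IEEE Trans. Inform. Theory 59.
\bibitem[Barron et al.(1999)]{BBM99} Barron, A., Birg\'e, L., Massart, P., 1999. Risk bounds for model selection via penalization. Probab. Theory Related Fields 113.
\bibitem[Barron and Cover(1991)]{BaCo91} Barron, A., Cover, T., 1991. Minimum complexity density estimation. IEEE Trans. Inform. Theory 37.
\bibitem[Birg\'e(1999)]{Birge99} Birg\'e, L., 1999. Interval censoring: a nonasymptotic point of view. Math. Methods Statist. 8.
\bibitem[Brunel and Comte(2009)]{BC09} Brunel, E., Comte, F., 2009. Cumulative distribution function estimation under interval censoring case 1. Electron. J. Stat. 3.
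\bibitem[Castro et al.(2005)]{CWN05} Castro, R., Willett, R., Nowak, R., 2005. Faster rates in regression via active learning. Advances in Neural Information Processing Systems 18.
\bibitem[Catoni(2004)]{Catoni04} Catoni, O., 2004. Statistical Learning Theory and Stochastic Optimization. Springer.
\bibitem[Chen et al.(2021)]{CLW21} Chen, X., Liu, Q., Wang, Y., 2021. Active learning for contextual search with binary feedbacks. arXiv:2110.01072.
\bibitem[Chernozhukov et al.(2009)]{CFG09} Chernozhukov, V., Fern\'andez-Val, I., Galichon, A., 2009. Improving point and interval estimators of monotone functions by rearrangement. Biometrika 96.
\bibitem[Efromovich(2021)]{Efro21} Efromovich, S., 2021. Sharp minimax distribution estimation for current status censoring with or without missing. Ann. Statist. 49.
\bibitem[Forster and Warmuth(2002)]{FW02} Forster, J., Warmuth, M., 2002. Relative expected instantaneous loss bounds. J. Comput. System Sci. 64.
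\bibitem[Gao and Wellner(2007)]{GaoW07} Gao, F., Wellner, J., 2007. Entropy estimate for high-dimensional monotonic functions. J. Multivariate Anal. 98.
\bibitem[Giles(2008)]{Giles08} Giles, M., 2008. Multilevel Monte Carlo path simulation. Oper. Res. 56.
\bibitem[Groeneboom and Wellner(1992)]{GW92} Groeneboom, P., Wellner, J., 1992. Information Bounds and Nonparametric Maximum Likelihood Estimation. Birkh\"auser.
\bibitem[Han et al.(2019)]{HWCS19} Han, Q., Wang, T., Chatterjee, S., Samworth, R., 2019. Isotonic regression in general dimensions. Ann. Statist. 47.
\bibitem[Henzi et al.(2021)]{HZG21} Henzi, A., Ziegel, J., Gneiting, T., 2021. Isotonic distributional regression. J. R. Stat. Soc. Ser. B 83.
\bibitem[Jewell et al.(2006)]{JLS06} Jewell, N., van der Laan, M., Shiboski, S., 2006. Choice of monitoring mechanism for optimal nonparametric functional estimation for binary data. Int. J. Biostat. 2.
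\bibitem[Karp and Kleinberg(2007)]{KK07} Karp, R., Kleinberg, R., 2007. Noisy binary search and its applications. Proc. SODA.
\bibitem[Lepski(1990)]{Lepski90} Lepski, O., 1990. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35.
\bibitem[Meister and Nietert(2021)]{MN21} Meister, M., Nietert, S., 2021. Learning with comparison feedback: online estimation of sample statistics. Proc. Algorithmic Learning Theory.
\bibitem[Mendelson and Vershynin(2003)]{MV03} Mendelson, S., Vershynin, R., 2003. Entropy and the combinatorial dimension. Invent. Math. 152.
\bibitem[Mourtada et al.(2021)]{MVZ21} Mourtada, J., Va\v{s}kevi\v{c}ius, T., Zhivotovskiy, N., 2021. Distribution-free robust linear regression. arXiv:2102.12919.
\bibitem[Okoroafor et al.(2023)]{OGKG23} Okoroafor, P., Gupta, V., Kleinberg, R., Goh, E., 2023. Non-stochastic CDF estimation using threshold queries. arXiv:2301.05682.
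\bibitem[Plancade(2013)]{Plancade} Plancade, S., 2013. Adaptive estimation of the conditional cumulative distribution function from current status data. J. Statist. Plann. Inference 143. arXiv:1110.5927.
\bibitem[Rakhlin et al.(2017)]{RST17} Rakhlin, A., Sridharan, K., Tsybakov, A., 2017. Empirical entropy, minimax regret and minimax risk. Bernoulli 23.
\bibitem[Rudelson and Vershynin(2006)]{RV06} Rudelson, M., Vershynin, R., 2006. Combinatorics of random processes and sections of convex bodies. Ann. of Math. 164.
\bibitem[Tang et al.(2011)]{TBM11} Tang, R., Banerjee, M., Michailidis, G., 2011. A two-stage hybrid procedure for estimating an inverse regression function. Ann. Statist. 39.
\bibitem[Tsybakov(2009)]{Tsy09} Tsybakov, A., 2009. Introduction to Nonparametric Estimation. Springer.
\bibitem[Wu and Zhou(2026)]{WZ26} Wu, Y., Zhou, T., 2026. Convergence rates for neural-network estimation with current-status data. arXiv:2606.10119.
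\end{thebibliography}
\end{document}
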